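# Orienting a Generic Linear Latent Hierarchy from Covariances and One Cumulant per Measured Variable

Claude

*Autonomous unpublished manuscript*

## Abstract

In a linear latent hierarchical model, covariances are used to find the causal skeleton, and joint higher-order information is used to orient it. We ask how much of the orientation survives when that information is replaced by one number per measured variable, such as its skewness. We take the Markov equivalence class as given, and assume generic parameters and a branch condition that identifies the latent covariances. We select the graphs that explain the numbers with the fewest non-Gaussian noise terms.

When the cumulant order is at least the number of nodes, we characterize the selected graphs exactly, for every placement of the non-Gaussian noise. In general, the order must grow linearly with the graph to reach this answer. If every latent variable has two single-parent children with Gaussian noise in different branches, skewness is enough. The graph is then identified if and only if each covered latent edge has a non-Gaussian endpoint and a Gaussian node among its endpoints and their junctions.

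## 1 Introduction

Chen et al. [2023] learn a linear latent hierarchy in two steps. Tetrad constraints give a Markov equivalence class, and independence tests orient its edges. Their distinctive assumption is that only some noise terms need to be non-Gaussian.

The two steps need very different data. The first can be run on a published covariance matrix, while the second needs individual records. A published table often contains a little more, namely the skewness or kurtosis of each measured variable. **Can the second step be run on that table too?**

General identification results for these models use joint higher-order information. This is so for partially Gaussian models [Hoyer et al., 2008; Chen et al., 2022], for latent non-Gaussian models [Adams et al., 2021; Xie et al., 2022; Dai et al., 2026], and for methods based on mixed cumulants [Robeva and Seby, 2021; Tramontano et al., 2022].

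The closest work on marginal information concerns a regression with normal error. There, the skewness of the response is the skewness of the predictor times the cubed correlation [Dodge and Rousson, 2001]. This idea has been developed for kurtosis [Dodge and Yadegari, 2010] and for measurement error [Wiedermann et al., 2018]. We extend it to latent hierarchies, with triangles allowed and the non-Gaussian nodes unknown.

All results below concern population quantities and generic parameters. The contributions are as follows.

- We give a vertex-cut formula for the dimension of the space of marginal cumulants, at any order no smaller than the number of nodes (Theorem 1).
- Given the equivalence class and a branch condition, we determine exactly which orientations explain one such cumulant vector most sparsely (Theorem 2). The answer can contain a chain and its reverse while excluding the fork between them.
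- Under an additional condition on Gaussian children, we give an exact criterion at every order, including skewness (Theorem 3). Without that condition, an order linear in the size of the graph can be necessary (Proposition 2).

## 2 Problem Statement

### 2.1 Linear Latent Hierarchical Model

Let $G$ be a directed acyclic graph (DAG) on $\mathbf V=\mathbf L\cup\mathbf X$. The nodes in $\mathbf L$ are latent. The nodes in $\mathbf X$ are measured and have no children. The variables satisfy

$$V_v=\sum_{u\in Pa(v)}\beta_{vu}V_u+\varepsilon_v .$$

The noise terms are independent, with mean zero, variances $\omega_v>0$ and finite moments. Let $S\subseteq\mathbf V$ be the unknown set of nodes with non-Gaussian noise, and call the other nodes Gaussian. Each node counts as its own ancestor and descendant.

Write $B=(\beta_{vu})$ and $A=(I-B)^{-1}$. Column $a_v$ of $A$ lists the total effects of $v$. For a vector $w$, let $w^r$ be its entrywise $r$th power and $\bar w$ its restriction to $\mathbf X$.

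Fix $r\ge3$. The vector of $r$th cumulants of the individual measured variables is

$$\kappa_r=\sum_{s\in S}\kappa_r(\varepsilon_s)\,\bar a_s^{\,r}\ \in\ U_r(G,S):=\operatorname{span}\{\bar a_s^{\,r}:s\in S\}.\tag{1}$$

The model is **generic** if the edge coefficients, the noise variances and the $\kappa_r(\varepsilon_s)$, $s\in S$, are algebraically independent over $\mathbb Q$. This excludes a null set of these parameters.

A **candidate** is a DAG on $\mathbf V$ that is Markov equivalent to $G$ and in which measured nodes have no children. Primes denote the quantities of a candidate $G'$. An edge $x\to y$ is **covered** if $Pa(y)=Pa(x)\cup\{x\}$.

**Goal.** *Given the candidates, the covariance matrix of $\mathbf X$ and $\kappa_r$, determine which candidates explain these data with the fewest non-Gaussian noise terms.*

Some such preference is needed, since unrestricted measurement noise can absorb any vector in (1).

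### 2.2 Identifiability Conditions

A **branch** of a latent node $L$ is a connected component of $G-L$ that consists of descendants of $L$.

**Condition 1 (Branch Condition).** *Every latent node $L$ has two branches such that some measured node outside both shares an ancestor with $L$.*

This holds if every latent node has three branches, which is how we read the three independent groups of children required by Chen et al. [2023]. Our proofs do not use their results.

**Definition 1 (Junctions).** *For $D\subseteq\mathbf V$, let $J(D)$ be the set of descendants $j$ of $D$ such that no node other than $j$ lies on every directed path from $D$ to $j$.*

By Menger's theorem, $J(D)$ consists of $D$ and its *junctions*: the nodes reached from two different nodes of $D$ by paths that meet only at their end. In particular, $J$ is monotone in $D$.

**Definition 2 (Cumulant Graph).** *The cumulant graph $\hat G$ has an edge $v\to j$ for each $j\in J(Ch(v))$. A set $Z$ screens $v$ if every directed path of $\hat G$ from $v$ to $\mathbf X$ meets $Z$, endpoints included. It screens a set if it screens each member.*

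For a tree, $\hat G=G$. For a diamond, $\hat G$ has an extra edge from the top to the bottom.

**Condition 2 (Reduced Set).** *No set $Z\ne S$ with $|Z|\le|S|$ screens $S$.*

This is an analogue in $\hat G$ of the bottleneck condition of Adams et al. [2021]. Theorem 1 shows that at high order it is only a normalization.

**Condition 3 (Gaussian Children).** *Every latent node has two Gaussian children that lie in different branches and have no other parent.*

These children may be latent. Only Theorem 3 uses Condition 3.

## 3 Algorithm for Orienting the Hierarchy

Like the method of Hoyer et al. [2008], the procedure scores each member of the equivalence class. It is an exhaustive search, and we make no claim about its efficiency.

> **Algorithm 1: Orientation from marginal cumulants**
>
> **Input:** the candidates, the covariance matrix of $\mathbf X$, and $\kappa_r$.
>
> 1. Recover the covariance matrix of $\mathbf V$. Compute $A'$ by regression for each candidate $G'$.
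> 2. Compute $m_r(G')=\min\{|S'|:\kappa_r\in U_r(G',S')\}$.
>
> **Output:** the candidates that minimize $m_r$.

### 3.1 Step I: Recover the Total Effects

**Proposition 1.** *Let a generic model satisfy Condition 1. Any linear model on a candidate with the same covariance of $\mathbf X$ has the same covariance of $\mathbf V$, up to rescaling the latent variables.*

Rescaling a latent variable multiplies its column $\bar a'_v$ by a nonzero constant. The spaces $U_r(G',S')$ are therefore determined by the input.

### 3.2 Step II: Compare the Cumulant Spaces

The entries of $A'$ are rational functions of the true coefficients and variances. The noise cumulants are algebraically independent over these, so

$$\kappa_r\in U_r(G',S')\iff U_r(G,S)\subseteq U_r(G',S').\tag{2}$$

Step II thus compares linear spaces, and these have a graphical description.

**Theorem 1 (Graphical Meaning of Marginal Cumulants).** *Let the coefficients be generic, $r\ge|\mathbf V|$, and $S_0\subseteq\mathbf V$. Among the smallest sets that screen $S_0$, exactly one is reduced. This set $S$, the reduction of $S_0$, satisfies:*

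1. *$U_r(G,S_0)=U_r(G,S)$, and this space has dimension $|S|$;*
2. *$\bar a_v^{\,r}\in U_r(G,S)$ if and only if $S$ screens $v$.*

*A reduced set is its own reduction.*

Generic ranks of submatrices of $A$ are given by vertex cuts in $G$ [Sullivant et al., 2010]. For high entrywise powers, the cuts must be taken in $\hat G$.

**Example 1.** Consider the triangle $L_1\to L_2\to L_3$, $L_1\to L_3$. If $L_3$ is Gaussian, then

$$\kappa_r(L_3)=\beta_{32}^r\,\kappa_r(L_2)+\big[(\beta_{31}+\beta_{32}\beta_{21})^r-(\beta_{32}\beta_{21})^r\big]\kappa_r(L_1).$$

For $\beta_{31}=0$ and $r=3$, this is the identity of Dodge and Rousson. The constraint comes from the Gaussian node.

## 4 Theoretical Results

Fix a candidate $G'$, and let $\Delta$ be the set of edges directed differently in $G$ and $G'$. A **reversal component** is a connected component of the undirected graph $(\mathbf V,\Delta)$. For $H\in\{G,G'\}$, let $D_H(s)$ be the set of $H$-descendants of $s$ in the reversal component of $s$.

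**Theorem 2 (Exact Equivalence Class).** *Let a generic model satisfy Conditions 1 and 2, and let $r\ge|\mathbf V|$. For a candidate $G'$, the following are equivalent.*

*(a) Algorithm 1 returns $G'$.*

*(b) For both $H=G$ and $H=G'$, and every $s\in S$, the set $S$ screens $J_H(D_H(s))$ in $\hat H$.*

*(c) Some generic model on $(G,S)$ and some model on $G'$ with at most $|S|$ non-Gaussian noise terms have the same covariance of $\mathbf X$ and the same distribution for each individual measured variable.*

*Without Condition 2, (a) and (b) remain equivalent when $S$ is replaced in (b) by its reduction.*

In particular, $G$ is always returned. Part (c) shows that, for suitable parameters and noise laws, even the complete marginal distributions leave the same ambiguity.

The order in Theorem 2 is optimal up to a constant factor.

**Proposition 2 (Order Lower Bound).** *For every $k\ge4$, there is a generic model on $5k+7$ nodes satisfying Conditions 1 and 2, with a candidate that is returned for all $3\le r<k$ and rejected for all $r\ge5k+7$.*

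Under Condition 3, one skewness per measured variable is enough.

**Theorem 3 (Identifiability from Skewness).** *Let a generic model satisfy Conditions 1 and 3, and let $r\ge3$. Algorithm 1 returns exactly the graphs reachable from $G$ by successively reversing covered latent edges $x\to y$ for which, in the current graph,*

$$\{x,y\}\cap S=\varnothing\qquad\text{or}\qquad J(\{x,y\})\subseteq S.\tag{3}$$

*Hence $G$ is the only output if and only if, for every covered edge $x\to y$ between latent nodes, $\{x,y\}$ contains a non-Gaussian node and $J(\{x,y\})$ contains a Gaussian node.*

The first requirement is needed even when the joint distribution of $\mathbf V$ is known [Hoyer et al., 2008]. The second is therefore the exact cost of using the summary table. For $r=3$, the proof uses only that nodes outside $S$ have zero third noise cumulant, so symmetric noise can take the place of Gaussian noise.

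## 5 Worked Examples

In both examples, every latent node has three measured children with no other parent.

**Example 2 (Too much non-Gaussianity).** Take the triangle of Example 1 with Gaussian measured nodes. Its covered latent edges are $L_1\to L_2$ and $L_2\to L_3$. By Theorem 3, skewness identifies it exactly when $S$ is $\{L_2\}$, $\{L_1,L_2\}$ or $\{L_1,L_3\}$.

Enlarging $S$ to $\{L_2,L_3\}$ or $\{L_1,L_2,L_3\}$ destroys identifiability. One additional Gaussian measured child of both $L_2$ and $L_3$ restores it in both cases, because that child is a junction for both covered edges.

**Example 3 (A mediator with unknown direction).** Let the latent edges be

$$L_1\to L_2\to L_3\to L_5\to L_6,\qquad L_1\to L_4\to L_6 .$$

Let $S$ consist of $L_2,L_4,L_5$ and the measured children of $L_1$ and $L_3$. This set is reduced. There are five candidates, one for each choice of root on the path $L_4-L_1-L_2-L_3-L_5$. Take $r\ge|\mathbf V|$.

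For root $L_3$, the only nontrivial sets in Theorem 2(b) are $\{L_2,L_3\}$ in $G$ and $\{L_1,L_2\}$ in $G'$. Neither has a junction, and both are screened. For a root $s\in\{L_2,L_4,L_5\}$, the unscreened node $L_6$ is a junction of $D_{G'}(s)$.

The output thus has two graphs, containing $L_1\to L_2\to L_3$ and $L_1\leftarrow L_2\leftarrow L_3$. The fork $L_1\leftarrow L_2\to L_3$ is excluded. In general, therefore, the output is neither connected by single edge reversals nor determined by the edges its members share.

## 6 Conclusion

For generic hierarchies satisfying the branch condition, we determined which members of a known equivalence class most sparsely explain one marginal cumulant per measured variable. The answer holds at high order for every placement of non-Gaussian noise, and a simpler form holds at every order under Condition 3. Both kinds of noise are needed: non-Gaussian nodes create the cumulants, and Gaussian nodes constrain them. Efficient search, finite-sample guarantees, and low orders without Condition 3 are not settled here.

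## Appendix: Proofs

We use Menger's theorem and the following standard facts.

- Markov equivalent DAGs are connected by reversing each differing edge once, each edge being covered when it is reversed [Chickering, 1995].
- An edge that has the same direction throughout the equivalence class cannot join two nodes connected by a path of reversible edges. This follows because the essential graph is a chain graph [Andersson et al., 1997].
- In a generic linear model, d-connected variables have nonzero partial covariance [Spirtes et al., 2000].

Markov equivalent DAGs parametrize the same covariance matrices. Their parameters are equal in number and are rational functions of each other. So generic coefficients and variances for $G$ give generic ones for $G'$.

We also use the following **genericity principle**. Suppose that, at generic parameters, a vector lies in the span of vectors that do not involve certain parameters. Then it stays in that span when those parameters change. The reason is that the relevant minors are rational functions over $\mathbb Q$, and so vanish identically.

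### A.1 Proof of Proposition 1

We may represent both covariance matrices on $G$ and scale every latent variable to variance one. If $u$ lies in a branch of $L$ and $v$ lies outside that branch, then $\sigma_{uv}=\sigma_{uL}\sigma_{Lv}$.

Every latent node has a child, so every branch contains a measured node. Choose measured nodes $x_1,x_2$ in the two branches of Condition 1, and let $x_3$ be the third measured node. Their covariances are nonzero by genericity, and

$$\sigma_{x_1L}^2=\sigma_{x_1x_2}\sigma_{x_1x_3}/\sigma_{x_2x_3}.$$

After fixing the sign of $L$, this determines $\sigma_{x_1L}$ and $\sigma_{x_2L}$. Any node $v$ lies outside the branch of $x_i$ for some $i\in\{1,2\}$, and then $\sigma_{Lv}=\sigma_{x_iv}/\sigma_{x_iL}$. Apply this first to all measured $v$, for every $L$, and then to latent $v$. ∎

### A.2 Proof of Theorem 1

Put $K(D)=\operatorname{span}\{a_j^r:j\in J(D)\}\subseteq\mathbb R^{\mathbf V}$. The next lemma starts from the familiar factorization of path sums at a node common to all paths (see, e.g., Yao and Evans [2022]).

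**Lemma 1.** *Let $\Lambda$ be a subspace of $\operatorname{span}\{a_d:d\in D\}$.*

*(a) For all coefficients and all $r$, we have $w^r\in K(D)$ for every $w\in\Lambda$.*

*(b) If $r\ge|\mathbf V|$ and the coordinates in $J(D)$ are nonzero and pairwise non-proportional as linear forms on $\Lambda$, then these powers span $K(D)$.*

*(c) Any two nodes of $J(D)$ are reached from $D$ by disjoint directed paths that meet $D$ only at their starts. For generic coefficients, the coordinate hypothesis of (b) holds for $\Lambda=\operatorname{span}\{a_d:d\in D\}$.*

*Proof.* (a) For a descendant $t$ of $D$, let $d(t)$ be the earliest node that lies on all directed paths from $D$ to $t$. Then $d(t)\in J(D)$.

Every path from $j\in J(D)$ to $t$ passes through $d(t)$. Indeed, if $j\ne d(t)$, we can prefix it with a path from $D$ to $j$ that avoids $d(t)$. Hence $w_t=A_{t,d(t)}w_{d(t)}$ for every $w$ in the span of the $a_j$, $j\in J(D)$.

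The powers of these vectors lie in the space of vectors $k$ that are supported on the descendants of $D$ and satisfy

$$k_t=A_{t,d(t)}^r\,k_{d(t)}.$$

Such a $k$ is determined by its coordinates in $J(D)$. On those coordinates, the $a_j^r$ form a unitriangular matrix. So this space is $K(D)$.

(b) The $r$th powers of at most $r+1$ nonzero, pairwise non-proportional linear forms are linearly independent: restrict to a general plane and use the Vandermonde determinant. Thus no linear relation holds among the $J(D)$-coordinates of all the $w^r$.

(c) Only $j$ lies on all paths from $D$ to $j\in J(D)$. So no single node separates $D$ from two nodes of $J(D)$, and Menger's theorem gives the paths. Setting all other coefficients to zero shows that the corresponding $2\times2$ minor of $A$ is a nonzero polynomial. ∎

For latent $v$, we have $\bar a_v=\sum_{c\in Ch(v)}\beta_{cv}\bar a_c$. By Lemma 1(a), $\bar a_v^{\,r}$ is a combination of the $\bar a_j^{\,r}$ over the $\hat G$-children $j$ of $v$. Backward induction gives, for all coefficients and all $r$,

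$$Z\text{ screens }v\ \Longrightarrow\ \bar a_v^{\,r}\in\operatorname{span}\{\bar a_z^{\,r}:z\in Z\text{ is a descendant of }v\}.\tag{4}$$

To prove the theorem, put $U=U_r(G,S_0)$ and $F=\{v:\bar a_v^{\,r}\in U\}$. Let $S$ consist of the nodes of $F$ that are measured or have a $\hat G$-child outside $F$. By backward induction, $S$ screens $F$. By (4), it screens no other node, and $U=U_r(G,S)$.

*Independence.* Suppose the $\bar a_s^{\,r}$, $s\in S$, satisfy a nontrivial relation. Let $p$ be the earliest node in it, in a topological order with measured nodes last. Measured columns are distinct unit vectors, so $p$ is latent.

The other columns in the relation do not involve the edges leaving $p$. By the genericity principle, $\bar w^{\,r}\in U$ for all $w\in\operatorname{span}\{a_c:c\in Ch(p)\}$. Lemma 1(b,c) gives $J(Ch(p))\subseteq F$, contradicting $p\in S$. Hence $\dim U=|S|$. By (4), no smaller set screens $S_0$.

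*Reducedness.* Let $Z$ screen $S$, with $|Z|\le|S|$. Then $U_r(G,Z)=U$, so $Z\subseteq F$. Every latent node outside $F$ has a $\hat G$-child outside $F$. Thus each $s\in S$ has a $\hat G$-path to $\mathbf X$ that meets $F$ only at $s$. It follows that $s\in Z$, and so $Z=S$.

*Uniqueness.* Any smallest set screening $S_0$ also lies in $F$, and is therefore screened by $S$. If it is reduced, it equals $S$. Likewise, if $S_0$ is reduced, then $S_0=S$. ∎

### A.3 Three Lemmas on Reversal Components

Let $G$ and $G'$ have the same covariance matrix on $\mathbf V$. Only second moments enter this subsection, so we may take the variables to be jointly Gaussian. For $c$ in a reversal component $C$, define

$$e_c=a_c-\sum_{d\in C}\beta_{dc}a_d=\delta_c+\sum_{v\in Ch(c)\setminus C}\beta_{vc}a_v,$$

where $\delta_c$ is a unit vector. Thus $e_c$ records the effects along paths that leave $C$ at once.

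**Lemma 2.** *(a) The components can be ordered so that all edges between them point forward and the measured nodes come last, as singletons.*

*(b) Neither graph has a v-structure inside a component.*

*(c) The vectors $e_c$ are the same in both graphs, and $a_c=\sum_{d\in C}A_{dc}e_d$. The coefficients and variances of $G'$ inside $C$ depend only on those of $G$ inside $C$.*

*Proof.* (a) Each edge of $\Delta$ is covered when it is reversed, and edges between components never change. So all nodes of $C$ have the same parents outside $C$. Measured nodes meet no edge of $\Delta$. Order the components by their earliest nodes in a topological order of $G$ with measured nodes last.

(b) The edges of a v-structure have fixed directions, while $C$ is connected by reversible edges. Apply the second standard fact.

(c) Let $Y$ be the residual of $V_C$ on the earlier components. Then

$$Y=(I-B_{CC})^{-1}\varepsilon_C=(I-B'_{CC})^{-1}\varepsilon'_C .$$

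The parameters of $G'$ inside $C$ are obtained from $\operatorname{Cov}(Y)$ by regression. The $e_c$ are the columns of

$$A_{\cdot C}(I-B_{CC})=\operatorname{Cov}(V,Y)\operatorname{Cov}(Y)^{-1},$$

which is the same in both graphs. Finally, $A_{CC}=(I-B_{CC})^{-1}$ by (a). ∎

The next lemma is the main step. It shows how far a column of $G$ moves when only the variances of $G'$ change.

**Lemma 3.** *Let the parameters be generic. Fix $s$ and put $D=D_G(s)$. There is a subspace $\Lambda\subseteq\operatorname{span}\{a_d:d\in D\}$ with two properties.*

*(i) A nonempty open subset of $\Lambda$ consists of multiples of values that $a_s$ takes when the variances of $G'$ vary and its coefficients stay fixed.*

*(ii) The coordinates in $J(D)$ are nonzero and pairwise non-proportional on $\Lambda$.*

*Proof.* We first work with $Y$ and the graphs induced on the component $C$ of $s$. Vectors on $C$ are extended to $\mathbf V$ by $w\mapsto\sum_c w_ce_c$. By Lemma 2(c), this map does not involve the variances of $G'$. It sends vectors supported on $D$ into $\operatorname{span}\{a_d:d\in D\}$.

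By Lemma 2(b), a chordless path in $C$ has no collider in either graph. Let $T$ be the set of $G$-parents of $s$ in $C$. Let $R$ be the set of $G'$-ancestors of $T\cup\{s\}$ in $C$, and put $R_0=R\cap D$. We need two observations.

- *Every neighbor $p\notin D$ of $D$ lies in $T$.* It is a $G$-parent of some $d\in D$. If $d\ne s$, then $d$ has a parent $d_1\in D$. The nodes $p$ and $d_1$ are adjacent, so $p\to d_1$. Repeat until $s$ is reached.
- *$R_0$ is connected.* A shortest path in $D$ from $t\in R_0$ to $s$ is chordless. All its nodes are therefore $G'$-ancestors of $t$ or $s$.

Let $\Lambda$ consist of the vectors $w$ supported on $D$ for which $h=(I-B'_{CC})w$ vanishes on $D\setminus R$. The values on $R_0$ are free and determine $w$. By the first observation, $h$ is supported on

$$P=\{t\in R:\ t\text{ or a }G'\text{-parent of }t\text{ lies in }D\}.$$

*Property (i).* Write

$$\varepsilon_s=Y_s-\sum_{t\in T}\beta_{st}Y_t=\sum_t y_t\varepsilon'_t,$$

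where $y$ is supported on $R$. The vector $w^0=\operatorname{Cov}(Y,\varepsilon_s)=\omega_sa_s|_C$ is supported on $D$ and has $h_t=\omega'_ty_t$. So $w^0\in\Lambda$, and $y$ is supported on $P$.

Conversely, $y_t\ne0$ for every $t\in P$. To see this, split off an independent summand of $\varepsilon'_t$ as a new parent $\eta$ of $t$. In the moral graph of the ancestral set $R\cup\{\eta\}$, the node $\eta$ is adjacent to $R_0$. That set is connected, contains $s$ and avoids $T$. Hence $\eta$ and $s$ are d-connected given $T$. Their partial covariance is $y_t\operatorname{Var}(\eta)$, so $y_t\neq0$.

Now take $w\in\Lambda$ near $w^0$, and change the variance of $\varepsilon'_t$ to $h_t/y_t>0$ for each $t\in P$. The variable $\sum_t y_t\varepsilon'_t$ is still the same combination of $Y_s$ and $Y_T$, and its covariance with $Y$ is now $w$. Since $w$ vanishes on $T$, this variable is still the residual of $Y_s$ on $Y_T$. The new column $a_s$ is therefore $w/w_s$.

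*Property (ii) on $D$.* The coordinates in $J(D)$ are nonzero because $a_s\in\Lambda$. Fix distinct $u,v\in D$. We claim that $D$ contains two disjoint undirected paths from $R_0$ to $u$ and $v$.

Otherwise, by Menger's theorem, one node $z$ meets all paths in $D$ from $R_0$ to $\{u,v\}$. Let $N$ be the set of nodes of $D-z$ that are not connected to $R_0-z$ within $D-z$. Then $N$ is nonempty and disjoint from $R$, and its outside neighbors lie in $T\cup\{z\}$. All edges joining these neighbors to $N$ point into $N$ in both graphs:

- For $T$, this holds in $G$ because $D$ is closed under children, and in $G'$ because $R$ is closed under parents.
- For $z$ in $G$, every directed path from $s$ to $N$ passes through $z$. So $z$ is an ancestor of all of $N$.
- For $z$ in $G'$, suppose $n\to z$ with $n\in N$. A shortest path in $D$ from $n$ to $s$ begins with this edge and has no collider. It is therefore directed, contradicting $n\notin R$.

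So no edge of $\Delta$ leaves $N$. This is impossible, because $s\notin N$ and $\Delta$ connects $C$.

Choose the two paths with least total length. Each is chordless and meets $R$ only at its start. In $G'$, its first edge, if any, points away from $R$, so the whole path is directed. Consider the two basis vectors of $\Lambda$ indexed by the starts. Their minor on $u,v$ is a polynomial in $B'_{CC}$. It is nonzero when only the path edges are kept, and hence generically.

*Property (ii) on $J(D)$.* Given distinct $i,j\in J(D)$, take the $G$-paths of Lemma 1(c), with starts $u,v\in D$. They use no edge inside $C$. Take the two basis vectors just found for $u,v$. Their restrictions to $C$ depend only on parameters inside $C$.

Set to zero every $G$-coefficient that is neither inside $C$ nor on these paths. The minor on $i,j$ becomes the minor on $u,v$ times the product of the path coefficients. It is therefore generically nonzero. ∎

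Let $U_{>C}$ be the span of the $\bar a_t^{\,r}$ with $t\in S$ in components later than $C$.

**Lemma 4.** *Suppose $S$ screens $J(D_G(s))$ for every $s\in S$. For all coefficients, all $r$ and every component $C$, the vectors $\bar a_s^{\,r}$ and the vectors $\bar e_s^{\,r}$ have the same span as $s$ ranges over the nodes of $S$ in $C$ and later components.*

*Proof.* Let $s\in S\cap C$ and $D=D_G(s)$. By Lemma 1(a), the vector

$$a_s^r-\sum_{d\in D}A_{ds}^re_d^r$$

lies in $K(D)$. It vanishes on $D$, so it is a combination of the $a_j^r$ with $j\in J(D)\setminus D$. These nodes are screened and lie in later components. By (4), its restriction to $\mathbf X$ lies in $U_{>C}$.

A node $d\in D\setminus S$ is screened, so it is latent and all its $\hat G$-children are screened. These include $J(Ch(d)\setminus C)$, which lies in later components. Lemma 1(a) and (4) give $\bar e_d^{\,r}\in U_{>C}$. Therefore

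$$\bar a_s^{\,r}\equiv\bar e_s^{\,r}+\sum_{d\in(S\cap D)\setminus\{s\}}A_{ds}^r\,\bar e_d^{\,r}\pmod{U_{>C}}.\tag{5}$$

This system is unitriangular. Backward induction over the components completes the proof. ∎

### A.4 Proof of Theorem 2

Write $U=U_r(G,S)$. By (2) and Theorem 1, every candidate has $m_r\ge|S|$, and $G$ attains this value. So $G'$ is returned exactly when $U_r(G',S')=U$ for some $S'$. By (2), the output depends on $S$ only through $U$, so the last sentence of the theorem follows from the rest.

**(a) implies (b).** By Theorem 1, we may take $S'$ reduced in $G'$. Fix $s\in S$. The vectors spanning $U_r(G',S')$ do not involve the variances of $G'$. By the genericity principle and Lemma 3(i), $\bar w^{\,r}\in U$ on an open subset of $\Lambda$, and hence on all of $\Lambda$.

Lemmas 3(ii) and 1(b) now give $\bar a_j^{\,r}\in U$ for every $j\in J_G(D_G(s))$. By Theorem 1, $S$ screens this set. The same argument applies with $(G,S)$ and $(G',S')$ exchanged.

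It remains to show that $S=S'$. By Lemma 4, the vectors $\bar e_t^{\,r}$ form a basis of $U$ both for $t\in S$ and for $t\in S'$. If $S\ne S'$, there is a nontrivial relation among those with $t\in S\cup S'$. Choose a node $p$ of the relation in the earliest component $C$. It is latent, and by symmetry we may assume $p\in S$.

The other vectors in the relation do not involve the $G$-edges from $p$ to nodes outside $C$. Varying these coefficients gives

$$\bar w^{\,r}\in U\quad\text{for all }w\in\operatorname{span}\{a_v:v\in Ch(p)\setminus C\}.$$

By Lemma 1 and Theorem 1, $S$ screens $J(Ch(p)\setminus C)$. Hence $\bar e_p^{\,r}\in U_{>C}$. By Lemma 4, this contradicts the independence of the $\bar e_t^{\,r}$, $t\in S$.

**(b) implies (a).** Lemmas 2(c) and 4 give

$$U_r(G,S)=\operatorname{span}\{\bar e_s^{\,r}:s\in S\}=U_r(G',S).$$

**(c) implies (b).** By Proposition 1, the generic model in (c) has $m_r(G')\le|S|$. Apply the first implication to that model.

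**(b) implies (c).** Let $[x]$ be the operator that pushes a Lévy measure forward under multiplication by $x$, with $[0]=0$. These operators satisfy $[x][y]=[xy]$.

The proofs of Lemma 1(a), (4) and Lemma 4 use only the multiplicativity of $x\mapsto x^r$ and the inversion of unitriangular matrices. They remain valid with $[x]$ in place of $x^r$. Solving (5) in both graphs gives

$$[A_{is}]=\sum_{t\in S}(\delta_{st}+n_{st})[A'_{it}]\qquad(i\in\mathbf X,\ s\in S).\tag{6}$$

Each $n_{st}$ is a fixed integer combination of operators $[\rho]$. Each $\rho$ is a nonempty product of off-diagonal entries of $A$, $A'$ and the matrix with columns $e_c$. If all $\omega_v\in[1,2]$, then every $\rho\to0$ and $\omega'-\omega\to0$ as $B\to0$.

Let $\nu(dx)=x^{-2}e^{-|x|}dx$. Then $\int x^2\,d\nu=2$, and $[\rho]\nu\le|\rho|\nu$ for $|\rho|\le1$. Choose measures $\nu/10\le\nu_s\le\nu/5$ for $s\in S$, and put

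$$\nu'_t=\nu_t+\sum_{s\in S}n_{st}\nu_s .$$

For small enough $B$, we have $\nu/20\le\nu'_t\le\nu/4$ and $\omega'_t>1/2$.

Give each noise term in $S$ a centered infinitely divisible law, with Lévy measure $\nu_s$ in $G$ and $\nu'_s$ in $G'$. Include the Gaussian part needed to reach its prescribed variance. The cumulants $\int x^r\,d\nu_s$ range independently over intervals, so the first model can be chosen generic.

In both models, each measured variable is infinitely divisible, with the same mean and variance. By (6), it also has the same Lévy measure, and hence the same distribution. ∎

### A.5 Proof of Proposition 2

Take latent nodes $L_1,\dots,L_k,M_1,M_2$, with the edge $L_1\to L_2$ and all edges $L_i\to M_j$. Give each latent node three measured children of its own. Add $k-1$ measured children shared by $M_1$ and $M_2$. Condition 1 holds, and there are $5k+7$ nodes.

Let $S$ consist of the $L_i$ and their $3k$ measured children, and choose a model that is generic at every order. A set screening $S$ must contain those $3k$ nodes. If it omits some $L_i$, it must also contain the $k-1$ shared children and two further nodes, which cut the paths through $M_1$ and $M_2$. It is then larger than $S$. So $S$ is reduced.

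Let $G'$ reverse the covered edge $L_1\to L_2$. The node $M_1$ is an unscreened junction of $\{L_1,L_2\}$, so Theorem 2 rejects $G'$ for $r\ge|\mathbf V|$.

Now let $r<k$. Both $U_r(G,S)$ and $U_r(G',S)$ contain the unit vectors of the $3k$ measured nodes in $S$, so we may delete those coordinates. In either graph, the columns of the $L_i$ become $k$ pairwise non-proportional vectors in the plane spanned by $\bar a_{M_1}$ and $\bar a_{M_2}$. Since $k\ge r+1$, their $r$th powers span the $r$th powers of the whole plane. The two spaces are therefore equal, and $G'$ is returned by (2). ∎

### A.6 Proof of Theorem 3

Let $W(G,S)=\operatorname{span}\{a_s^r:s\in S\}\subseteq\mathbb R^{\mathbf V}$. By unitriangularity, it has dimension $|S|$ for all parameter values.

**Step 1: reversals satisfying (3) preserve $W$.** By Lemma 2(c), reversing a covered edge $x\to y$ changes only $a_x$ and $a_y$, and preserves their span. If $x,y\notin S$, there is nothing more to prove. If $J(\{x,y\})\subseteq S$, the new powers lie in $K(\{x,y\})\subseteq W(G,S)$. Equality follows by dimension.

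**Step 2: passing from $\mathbf X$ to $\mathbf V$.** Fix a candidate $G'$ and a reversal component $C$, and put $I=S\cup J(C)$. We show that the $\bar a_v^{\,r}$, $v\in I$, are independent.

The two children of a latent node $L$ given by Condition 3 lie outside $S$. Having one parent, each lies in $J(C)$ only if it lies in $C$. They cannot both lie in $C$: edges from $L$ into both branches would then be reversed, creating a new v-structure. So one of them lies outside $I$.

Starting at $v\in I$, follow such children to a measured node $x(v)$, with $x(v)=v$ if $v$ is measured. Then

$$A_{x(v),u}=A_{x(v),v}A_{vu}\qquad(u\in I).$$

These rows are nonzero multiples of the rows of the unitriangular matrix $A_{II}$. The same holds after taking entrywise powers, which proves independence.

In particular, $\dim U_r(G,S)=|S|$, and by (2) this is the minimum score. Step 1 shows that every graph described in the theorem is returned.

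Conversely, suppose $G'$ is returned. Then $U_r(G',S')=U_r(G,S)$ for some $S'$ with $|S'|=|S|$. Let $t\in S'$ lie in the component $C$. Lemmas 2(c) and 1(a) give $(a'_t)^r\in K(C)$. Its restriction to $\mathbf X$ lies in $U_r(G,S)$, so the independence just proved forces $(a'_t)^r\in W(G,S)$. Hence

$$W(G',S')=W(G,S).$$

Both dimensions are constant, so this generic identity holds for all coefficients and positive variances. Taking $B=0$ gives $S'=S$.

**Step 3: the first reversal satisfies (3).** Let $x\to y$ be the first edge in Chickering's sequence from $G$ to $G'$.

Suppose exactly one endpoint lies in $S$. Keep only this edge, with coefficient one, and take unit noise variances. On the coordinates $(x,y)$,

$$a_x=(1,1),\quad a'_x=(1,0),\qquad a_y=(0,1),\quad a'_y=(\tfrac12,1).$$

All other columns vanish there. So the two spaces differ, a contradiction.

Suppose instead that $x,y\in S$ and that some $v\in J(\{x,y\})$ is Gaussian. Keep only $x\to y$ and two paths from $x$ and $y$ that meet only at $v$. Use unit coefficients and noise variances. Let $\Gamma$ be the set of nodes on these paths, and let $p,q$ be the two predecessors of $v$. Every $a_t^r$ with $t\ne v$, and hence every $k\in W(G,S)$, satisfies

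$$k_v=k_p+k_q+(2^r-2)k_x.\tag{7}$$

Let $z$ be the first node of $\Gamma$ in a topological order of $G'$. Then $z\ne x$, since $y\to x$ in $G'$. Nodes outside $\Gamma$ are uncorrelated with all other nodes. So $a'_z$ is proportional to $\operatorname{Cov}(V,V_z)$, and it is the only column of $A'$ with a nonzero entry at $z$. Since $a_x^r\in W(G',S)$ is nonzero at $z$, we get $z\in S$. In particular, $z\ne v$.

Put $n=\operatorname{Var}(V_z)\ge2$. The vector $\operatorname{Cov}(V,V_z)$ has entry $1$ at $x$, entries $1$ and $n$ at $p,q$ in some order, and entry $n+1$ at $v$. Applying (7) to its $r$th power gives

$$(n+1)^r-n^r=2^r-1,$$

which is impossible for $n\ge2$.

The first reversal therefore satisfies (3), and by Step 1 it preserves $W$. Step 3 uses only the equality of the two spaces $W$, so it can be repeated along the whole sequence. ∎
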